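\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\tha}{\theta}
\newcommand{\eps}{\varepsilon}

\title{Sharp Mixing and Convex Concentration Bounds\\ for Markov Tree Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the best possible bound on the $\eta$-mixing coefficients of a Markov
tree process with given width and contraction coefficient. We then identify,
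for every tree and every choice of edge contraction coefficients, an eigenvalue
$\Lambda$ that governs the concentration of convex functions. It is the exact
worst-case constant in a convex Poincar\'e inequality. It is also the worst-case
constant in the transportation inequalities of Marton and Samson: within a
factor $e$ in general, and exactly under Doeblin's condition, which covers all
binary processes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Concentration inequalities for dependent variables are often proved in two
steps: one bounds a matrix of mixing coefficients, and then inserts a norm of
that matrix into a general inequality. For Markov tree processes this was
carried out by Kontorovich~\cite{kont}. We ask how far the first step can be
improved, and what the true constant in the resulting inequality is.

For a process $X_1,\dots,X_n$ and $i<j$, let
\[
\bar\eta_{ij}=\sup_{y,w,w'}
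\TV{\mathcal L(X_j^n\mid X_1^{i-1}=y,X_i=w)-
    \mathcal L(X_j^n\mid X_1^{i-1}=y,X_i=w')}.
\]
Let $\Gamma$ be the upper triangular matrix with unit diagonal and
$\Gamma_{ij}=\sqrt{\bar\eta_{ij}}$. Extending results of Talagrand~\cite{tal}
and Marton~\cite{marton96}, Samson~\cite{samson} proved that if $X_i\in[0,1]$,
then every convex $f$ that is $1$-Lipschitz for the Euclidean metric satisfies
\begin{equation}
\label{eq:tail}
\P\{|f(X)-\E f(X)|>t\}\le 2\exp\left(-\frac{t^2}{2\kappa}\right),\qquad t>0,
\end{equation}
with $\kappa=\|\Gamma\|_2^2$. Kontorovich and Ramanan~\cite{kr} have a
counterpart for the Hamming metric.

The main theorem of~\cite{kont} concerns a tree of width at most $L$, numbered
breadth-first, whose kernels have contraction coefficients at most $\tha$. It
states that
\begin{equation}
\label{eq:old}
\bar\eta_{ij}\le\left(1-(1-\tha)^L\right)^{\lfloor (j-i)/L\rfloor}.
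\end{equation}
For large $L$ this leads to a constant $\kappa$ of order $L^2(1-\tha)^{-2L}$.

Three later lines of work bear on this result. Polyanskiy and
Wu~\cite[Theorem~8]{pw} bounded total variation contraction in a Bayesian
network by a percolation probability. For the Hamming metric,
Shriver~\cite{shriver} bypassed $\bar\eta_{ij}$ and obtained a variance proxy
for trees that is optimal within a factor $4/(1-\tha^2)$; see
also~\cite{krag,li}. These Hamming bounds do not give~\eqref{eq:tail}. Finally,
Samson's argument can be run with other couplings, as in Marton~\cite{marton03}
and Paulin~\cite{paulin}. Write $\tha(u,v)$ for the product of the contraction
coefficients along the path between $u$ and $v$. Coupling one vertex at a time
gives~\eqref{eq:tail} with
\begin{equation}
\label{eq:G}
\kappa=\|G\|_2^2,\qquad
G_{uv}=\sqrt{\tha(u,v)}\,\ind{u\text{ is $v$ or an ancestor of }v}.
\end{equation}

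In this paper we first replace~\eqref{eq:old} by a bound that is attained for
all $L$, $\tha$ and $j-i$ (Theorem~\ref{thm:eta}). This amounts to solving the
extremal problem posed by the percolation bound of~\cite{pw}. Most of our effort
goes into the second question. We show that the correct constant, on an
arbitrary tree, is
\begin{equation}
\label{eq:Lambda}
\Lambda=\|K\|_2,\qquad K_{uv}=\sqrt{\tha(u,v)}\quad\text{for all }u,v,
\end{equation}
in the precise senses of Theorems~\ref{thm:var}--\ref{thm:sharp}. One always has
$\Lambda\le\|G\|_2^2$, and the ratio of the two can be arbitrarily small. For
trees of width $L$ we get $\Lambda\le 4L/(1-\tha)$.

\section{Bounding $\bar\eta_{ij}$ and $\kappa$ for Markov tree processes}

\subsection{Notational preliminaries}
\label{sec:not}

The alphabet $\X$ is finite, $[n]=\{1,\dots,n\}$, and $x_i^j=(x_i,\dots,x_j)$.
We use $|\cdot|$ for cardinality and for the Euclidean norm, and $H(\nu|\mu)$ for
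relative entropy. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm; for a
matrix it is the operator norm.

We call $\alpha:\X^n\to[0,\infty)^n$ a {\bf slope} of $f:\X^n\to\RR$ if
\[
f(x)-f(y)\le\sum_v\alpha_v(x)\ind{x_v\ne y_v}\qquad\text{for all }x,y.
\]
If $\X\subset[0,1]$ and $f$ is convex and $1$-Lipschitz on $[0,1]^n$, the
absolute values of the coordinates of a suitable subgradient form a slope with
$|\alpha|\le1$. Talagrand's {\bf convex distance} is
$d_c(x,A)=\max_{|\beta|\le1}\min_{y\in A}\sum_v|\beta_v|\ind{x_v\ne y_v}$.

For random $X,Y\in\X^n$ put $W_v(X,Y)=\|\P\{X_v\ne Y_v\mid X\}\|_2$. Marton's
{\bf transportation cost}, which is not symmetric, is
\[
W(\nu,\nu')=\min\Bigl\{\Bigl(\sum_vW_v(X,Y)^2\Bigr)^{1/2}:
X\sim\nu,\ Y\sim\nu'\Bigr\}.
\]
If $X,Y,Y'$ is a Markov chain, then Minkowski's and Jensen's inequalities give
\begin{equation}
\label{eq:glue}
W_v(X,Y')\le W_v(X,Y)+W_v(Y,Y').
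\end{equation}
Hence $W$ obeys the triangle inequality. If $f$ has slope $\alpha$, then by
Cauchy--Schwarz
\begin{equation}
\label{eq:dual}
\E_\nu f-\E_{\nu'}f\le W(\nu,\nu')\,(\E_\nu|\alpha|^2)^{1/2}.
\end{equation}

We use two facts about measures on a finite set. First, if
$\TV{p-p'}\le\tha<1$, there are probability measures $R,R',\pi$ with
\begin{equation}
\label{eq:split}
p=\tha R+(1-\tha)\pi,\qquad p'=\tha R'+(1-\tha)\pi;
\end{equation}
take $\pi$ proportional to $\min(p,p')$. Second, the standard inequality
$(1+x)\log(1+x)-x\ge x^2/(2+2x/3)$, $x\ge-1$, gives for $q\ll m$
\begin{equation}
\label{eq:ent}
2H(q|m)\ge\sum_{u:\,m(u)>0}\frac{(q(u)-m(u))^2}{m(u)+(q(u)-m(u))_+/2}.
\end{equation}
In a maximal coupling of $U\sim p$ and $U'\sim p'$ we have
$\P\{U\ne U'\mid U=u\}=(1-p'(u)/p(u))_+$. So~\eqref{eq:ent} contains Marton's
inequality~\cite{marton96}: for a maximal coupling of $q$ and $m$, in either
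order,
\begin{equation}
\label{eq:marton}
\|\P\{U\ne U'\mid U\}\|_2^2\le2H(q|m).
\end{equation}

\subsection{Definition of Markov tree process}

\subsubsection{Graph-theoretic preliminaries}

Let $T$ be a tree on $[n]$ with root $1$, in which the parent $v^-$ of each
$v>1$ satisfies $v^-<v$. We write $k\preceq v$ if $k$ lies on the path from $1$
to $v$, endpoints included, and $T_k=\{v:k\preceq v\}$. The deepest common
ancestor of $u$ and $v$ is $u\wedge v$. A {\bf level} is the set of vertices of
a given depth, and the {\bf width} is the largest size of a level. The numbering
is {\bf breadth-first} if depth is nondecreasing in $v$, and {\bf depth-first}
if every $T_k$ is an interval. Among our theorems, only Theorem~\ref{thm:eta}
depends on the numbering.

Each edge $(v^-,v)$ carries a number $\tha_v\in[0,1)$, and we set $\tha_1=0$.
The product of these numbers over the path between $u$ and $v$ is $\tha(u,v)$,
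with $\tha(v,v)=1$. This defines $G$, $K$ and $\Lambda$
by~\eqref{eq:G} and~\eqref{eq:Lambda}. The sum
$\sum_{k\preceq z}(1-\tha_k)\tha(k,z)$ telescopes to $1$. Taking $z=u\wedge v$
gives
\begin{equation}
\label{eq:fact}
K_{uv}=\sum_k(1-\tha_k)G_{ku}G_{kv}.
\end{equation}
In {\bf percolation}, the edges $(v^-,v)$ are open independently with
probabilities $\tha_v$. The {\bf cluster} $C_k$ is the set of $v\in T_k$ joined
to $k$ by open edges. It always contains $k$.

\subsubsection{Markov tree measure}

A {\bf Markov tree process} $X$ has a law of the form
\[
\mu(x)=p_1(x_1)\prod_{v>1}p_v(x_v\mid x_{v^-}),\qquad x\in\X^n.
\]
It is {\bf $(\tha_v)$-contracting} if
$\TV{p_v(\cdot\mid s)-p_v(\cdot\mid s')}\le\tha_v$ for all $v>1$ and
$s,s'\in\X$. It is {\bf $(\tha_v)$-Doeblin} if there are kernels $R_v$ and
probability measures $\pi_v$ with
\begin{equation}
\label{eq:doeblin}
p_v(\cdot\mid s)=\tha_vR_v(\cdot\mid s)+(1-\tha_v)\pi_v\qquad\text{for all }s.
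\end{equation}
The second condition implies the first. By~\eqref{eq:split} they are equivalent
when $|\X|=2$.

All our examples come from the {\bf cluster process} with parameters $(k,\eps)$.
Here $X_k$ is Bernoulli$(\eps)$, independent of the percolation, and
$X_v=X_k\ind{v\in C_k}$ for all $v$. This is a binary $(\tha_v)$-contracting
Markov tree process.

\subsection{Statement of results}

\begin{thm}
\label{thm:eta}
Let $T$ be numbered breadth-first and have width at most $L$, and let $X$ be
contracting with $\tha_v\le\tha<1$. For $i<j$ write $j-i=qL+r$ with $0\le r<L$.
If $q=0$ then $\bar\eta_{ij}\le1-(1-\tha)^L$. If $q\ge1$ then
\begin{equation}
\label{eq:eta}
\bar\eta_{ij}\le1-(1-\tha^q)^{L-r}
\prod_{s=1}^r\bigl(1-\tha^q+\tha^q(1-\tha)^{m_s}\bigr),
\end{equation}
where, for $r\geq1$, the integers $m_1,\dots,m_r$ sum to $L$ and differ by at
most one. For all $L$, $\tha$ and $j-i$, some binary process attains equality.
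\end{thm}

In particular $\bar\eta_{ij}\le1-(1-\tha^q)^L\le L\tha^q$, so the base of the
exponential in~\eqref{eq:old} drops from $1-(1-\tha)^L$ to $\tha$. For
$\tha=1/2$, $L=10$ and $j-i=200$, the bound~\eqref{eq:old} exceeds $0.98$,
while~\eqref{eq:eta} is below $10^{-5}$.

The remaining theorems make no assumption on the shape of the tree.

\begin{thm}
\label{thm:var}
If $X$ is $(\tha_v)$-contracting and $f$ has slope $\alpha$, then
\begin{equation}
\label{eq:var}
\Var f(X)\le\sum_{u,v}\sqrt{\tha(u,v)}\,\|\alpha_u(X)\|_2\,\|\alpha_v(X)\|_2
\le\Lambda\,\E|\alpha(X)|^2.
\end{equation}
\end{thm}

\begin{thm}
\label{thm:conc}
Let $X\sim\mu$. Take $\kappa=e\Lambda$ if $X$ is $(\tha_v)$-contracting, and
$\kappa=\Lambda$ if $X$ is $(\tha_v)$-Doeblin. Then for every probability
measure $\nu$ on $\X^n$,
\begin{equation}
\label{eq:transport}
W(\nu,\mu)^2\le2\kappa H(\nu|\mu),\qquad W(\mu,\nu)^2\le2\kappa H(\nu|\mu).
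\end{equation}
Consequently~\eqref{eq:tail} holds for every $f$ with a slope $|\alpha|\le1$,
and every nonempty $A\subset\X^n$ satisfies
\begin{equation}
\label{eq:tal}
\mu(A)\,\E\exp\bigl(d_c(X,A)^2/(4\kappa)\bigr)\le1.
\end{equation}
\end{thm}

\begin{thm}
\label{thm:sharp}
Fix any tree $T$ and any $\tha_v\in(0,1)$, $v>1$. Already among binary
$(\tha_v)$-contracting processes, the following hold.
\begin{itemize}
\item[(a)] For any prescribed values of the norms $\|\alpha_v(X)\|_2$, the first
bound in~\eqref{eq:var} is the supremum of the variance. No constant smaller
than $\Lambda$ is valid in~\eqref{eq:var} or in either half
of~\eqref{eq:transport}.
\item[(b)] Let $\chi$ be the least $s>0$ with $\max_k\E e^{|C_k|/s}\le2$. Then
$\chi/4\le\Lambda\le5\chi$. If~\eqref{eq:tail} holds for all these processes and
all convex $1$-Lipschitz $f$, then $\kappa\ge\Lambda/160$.
\item[(c)] Join $m$ copies of $T$ by edges with coefficient $0$, which leaves
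$\Lambda$ unchanged. If~\eqref{eq:tail} holds as in (b) on these trees for every
$m$, then $\kappa\ge\Lambda$.
\end{itemize}
\end{thm}

\begin{rem}
If the width is at most $L$ and $\tha_v\le\tha$, summing a row of $K$ level by
level gives
\[
\Lambda\le L\,\frac{1+\sqrt\tha}{1-\sqrt\tha}\le\frac{4L}{1-\tha}.
\]
For comparison, take $\tha_v=\tha$ on a deep tree in which each level below the
root consists of $L$ siblings. Testing $G$ on a constant vector gives
$\|G\|_2^2\ge(1-o(1))L\tha/(1-\sqrt\tha)^2$. Thus~\eqref{eq:G} can be too large
by a factor of order $1/(1-\tha)$.
\end{rem}

\subsection{Proof of main results}

Both hypotheses on the kernels survive an increase of $\tha_v$, and all the
upper bounds are continuous in $\tha_v$. We therefore assume $\tha_v>0$ for
$v>1$. We also assume $\nu\ll\mu$, since otherwise~\eqref{eq:transport} is
trivial.

The first lemma is a case of~\cite[Theorem~8]{pw}. We include the short proof.

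\begin{lem}
\label{lem:perc}
A contracting process satisfies
$\bar\eta_{ij}\le\P\{C_i\cap\{j,\dots,n\}\ne\emptyset\}$. Equality holds for the
cluster process with parameters $(i,1/2)$.
\end{lem}

\begin{proof}
Generate the two conditioned processes together. At each $v>i$,
apply~\eqref{eq:split} to their two transition laws. Draw from $R$ and $R'$ if
the edge $(v^-,v)$ is open, and make one common draw from $\pi$ otherwise. The
processes then agree outside $C_i$. For the cluster process, $X_j^n$ vanishes
when $X_i=0$, and is nonzero with the stated probability when $X_i=1$.
\end{proof}

Next we describe $\Lambda$ by a recursion. For $v>1$ and $a\in[0,1]$ put
\[
\phi_v(a)=\frac{\tha_va}{1-(1-\tha_v)a}.
\]
For $a>0$ we have $\tha_v/\phi_v(a)+(1-\tha_v)=1/a$, so Cauchy--Schwarz gives
\begin{equation}
\label{eq:cs}
a\bigl(\sqrt{\tha_v}\,x+\sqrt{1-\tha_v}\,s\bigr)^2\le\phi_v(a)x^2+s^2,
\qquad x,s\in\RR.
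\end{equation}

\begin{lem}
\label{lem:ric}
Let $w>0$. Then $\Lambda\le1/w$ if and only if there are $a_v\in(0,1]$ with
\begin{equation}
\label{eq:ric}
a_v\ge w+\sum_{l:\,l^-=v}\phi_l(a_l)\qquad\text{for all }v.
\end{equation}
\end{lem}

\begin{proof}
By~\eqref{eq:fact}, $K=M^{\mathsf T}M$ with $M_{kv}=\sqrt{1-\tha_k}\,G_{kv}$. If
$x=M^{\mathsf T}s$, then $x_1=s_1$ and
$x_v=\sqrt{\tha_v}\,x_{v^-}+\sqrt{1-\tha_v}\,s_v$. Given~\eqref{eq:ric}, we
sum~\eqref{eq:cs} over $v>1$ and add $a_1x_1^2\le s_1^2$. This yields
$w|x|^2\le|s|^2$, so $\Lambda\le1/w$.

For the converse we may take $w=1/\Lambda$. Let $x$ be a positive Perron vector,
so that $x=wKx$. Put $y=wGx$ and $a_v=y_v/x_v$. Since $G\le K$ entrywise,
$a_v\in(0,1]$. By~\eqref{eq:fact}, $x_l=\sum_k(1-\tha_k)G_{kl}y_k$, and hence
$x_l=\sqrt{\tha_l}\,x_{l^-}+(1-\tha_l)y_l$. It follows that
$\phi_l(a_l)=\sqrt{\tha_l}\,y_l/x_{l^-}$. Dividing
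$y_v=wx_v+\sum_{l^-=v}\sqrt{\tha_l}\,y_l$ by $x_v$ gives equality
in~\eqref{eq:ric}.
\end{proof}

We now prepare the variance bound. Until the end of Lemma~\ref{lem:main} the
numbering is depth-first, the process is contracting, and $C=C_1$. Revealing one
variable at a time would miss the factors $1-\tha_k$ in~\eqref{eq:fact}. We
instead reveal at once all the values that the process would take if every edge
were open. The rows of a contracting kernel need not have a common component,
so the splitting into ``open'' and ``closed'' parts must be chosen adaptively.

A {\bf scheme} assigns to each $v>1$ and $z\in\X^{v-1}$ two probability measures
with
\[
p_v(\cdot\mid z_{v^-})=\tha_vR_v(\cdot\mid z)+(1-\tha_v)\pi_v(\cdot\mid z).
\]
It generates a pair $(Z,X)$ as follows. Draw $Z_1=X_1$ from $p_1$. At step
$v>1$, draw $Z_v$ from $R_v(\cdot\mid Z_1^{v-1})$ and, independently, the state
of the edge $(v^-,v)$. Then, with fresh randomness,
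\begin{equation}
\label{eq:rule}
\begin{cases}
\text{set }X_v=Z_v&\text{if }v\in C,\\
\text{draw }X_v\text{ from }\pi_v(\cdot\mid Z_1^{v-1})
 &\text{if }v\notin C,\ v^-\in C,\\
\text{draw }X_v\text{ from }p_v(\cdot\mid X_{v^-})&\text{if }v^-\notin C.
\end{cases}
\end{equation}
The vector $Z$ is independent of the percolation. Moreover,
\begin{equation}
\label{eq:law}
\text{given everything drawn before step $v$, $X_v$ has law }
p_v(\cdot\mid X_{v^-}).
\end{equation}
Thus $X\sim\mu$ for every scheme.

Fix $f$ with slope $\alpha$, and fix numbers $c_v>0$. Define
\[
\delta_k=\sum_{v\in T_k}\tha(k,v)c_v,\qquad
\cE(I)=\sum_{v\in I}\frac{\alpha_v(X)^2}{c_v},\qquad
\cQ_k=\sum_{l\in T_k\setminus\{k\}}(1-\tha_l)\delta_l\,\cE(T_l).
\]
Let $b$ be the minimum, over all $s\in\X$, of the mean of $f$ for the process
started from $X_1=s$. It does not depend on $p_1$.

\begin{lem}
\label{lem:scheme}
There is a scheme for which $\E\bigl(\E[f(X)\mid Z]-b\bigr)^2\le\delta_1\E\,\cE(C)$.
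\end{lem}

\begin{proof}
Given measures $\pi_2,\dots,\pi_v$ on $\X$ and a word $y\in\X^v$, let $F_v(y)$
be the mean of $f$ in the following experiment. Sample the percolation. Generate
the vertices $1,\dots,v$ by~\eqref{eq:rule}, with the values $y$ on $C$ and with
these fixed measures $\pi_u$. Generate the later vertices by the kernels $p_u$.
In particular $\min F_1=b$.

We define the scheme recursively. Let $z\in\X^{v-1}$. The measures
$\pi_2,\dots,\pi_{v-1}$ have already been chosen along $z$, and they determine
$F_{v-1}$. Let $y$ minimize $F_{v-1}$ over $\X^{v-1}$. Apply~\eqref{eq:split} to
$p_v(\cdot\mid z_{v^-})$ and $p_v(\cdot\mid y_{v^-})$, and put
$R_v(\cdot\mid z)=R$ and $\pi_v(\cdot\mid z)=\pi$. Then
\[
F_{v-1}(z)=\sum_sR(s)F_v(zs),\qquad F_{v-1}(y)=\sum_sR'(s)F_v(ys).
\]
Along the random word $Z$, put $N_v=F_v(Z_1^v)$ and $B_v=\min F_v$. The first
identity says that $(N_v)$ is a martingale. The variable $B_v$ is a function of
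$Z_1^{v-1}$, and the second identity gives $B_v\le B_{v-1}\le N_{v-1}$. Hence
\begin{align*}
\E(N_v-B_v)^2&=\E(N_v-N_{v-1})^2+\E(N_{v-1}-B_v)^2\\
&\ge\E(N_v-N_{v-1})^2+\E(N_{v-1}-B_{v-1})^2.
\end{align*}
Summing over $v$, we get $\E(N_n-B_n)^2\ge\E(N_n-b)^2$.

Now $N_n=\E[f(X)\mid Z]$. Also $B_n=\E[f(Y)\mid Z]$, where $Y$ equals a
minimizer of $F_n$ on $C$ and equals $X$ off $C$. Indeed, once the measures
$\pi_v$ are fixed, the draws off $C$ do not involve the values on $C$. The slope
condition and Cauchy--Schwarz give
\[
0\le N_n-B_n\le\E\Bigl[\sum_{v\in C}\alpha_v(X)\Bigm|Z\Bigr]
\le\E\Bigl[\sum_{v\in C}c_v\Bigm|Z\Bigr]^{1/2}\E[\cE(C)\mid Z]^{1/2}.
\]
Since $C$ is independent of $Z$, the first factor on the right is
$\delta_1^{1/2}$.
\end{proof}

The main technical lemma accounts for the variance that remains once $Z$ is
known. For the induction it is essential that its first part hold for every
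scheme.

\begin{lem}
\label{lem:main}
For every root law $p_1$ and every scheme,
\begin{equation}
\label{eq:A}
\E\Var(f(X)\mid Z)\le\E[\delta_1\cE(T\setminus C)+\cQ_1].
\end{equation}
Consequently, for every root law,
\begin{equation}
\label{eq:B}
\E(f(X)-b)^2\le\E[\delta_1\cE(T)+\cQ_1].
\end{equation}
\end{lem}

\begin{proof}
Adding Lemma~\ref{lem:scheme} to~\eqref{eq:A}, for the scheme of that lemma,
gives~\eqref{eq:B}. We prove~\eqref{eq:A} by induction on $n$. It is trivial for
$n=1$, and we may assume both inequalities for smaller trees.

Let $l$ range over the children of the root, and let $\cG_l$ be generated by
$Z_1^{l-1}$ and $X_{T\setminus T_l}$. Given $Z$, the branches $X_{T_l}$ are
independent. The Efron--Stein inequality~\cite{blm} bounds the variance of a
function of independent variables by the sum of its expected conditional
variances in each variable. Thus
\begin{equation}
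\label{eq:es}
\E\Var(f\mid Z)\le\sum_l\E\Var(f\mid Z,X_{T\setminus T_l})
\le\sum_l\E\Var(f\mid\cG_l,Z_{T_l}).
\end{equation}
The second step holds because conditioning on less can only increase the
expected conditional variance.

Fix $l$ and condition on $\cG_l$. Write $\tha=\tha_l$,
$R=R_l(\cdot\mid Z_1^{l-1})$ and $\pi=\pi_l(\cdot\mid Z_1^{l-1})$.
By~\eqref{eq:law}, given $X_1$, the values of $X$ on later branches are
independent of everything drawn up to the end of $T_l$. The branch $T_l$
therefore has the following conditional description.
\begin{itemize}
\item $Z_{T_l}$ is generated by a scheme on $T_l$ with root law $R$.
\item With probability $\tha$ the edge $(1,l)$ is open, and $X_{T_l}$ is the
process attached to this scheme. We write $\E_R$ for expectations in this case.
\item Otherwise $X_{T_l}$ is a Markov tree process with root law $\pi$,
independent of $Z_{T_l}$. We write $\E_\pi$ in this case.
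\end{itemize}
Now $f$ is a function on $\X^{T_l}$ with slope $(\alpha_v)_{v\in T_l}$. Let
$b_l$ be its value of $b$, and put
\[
N=\E_R[f\mid Z_{T_l}],\qquad V=\E_R(f-N)^2,\qquad m=\E_\pi f.
\]
Conditioning further on the edge $(1,l)$ gives
\begin{align*}
\E[\Var(f\mid\cG_l,Z_{T_l})\mid\cG_l]
&=\tha V+(1-\tha)\Var_\pi f+\tha(1-\tha)\E_R(N-m)^2\\
&=\tha^2V+(1-\tha)\Var_\pi f+\tha(1-\tha)\E_R(f-m)^2.
\end{align*}
Both $\E_Rf$ and $m$ are at least $b_l$, so
$\E_R(f-m)^2\le\E_R(f-b_l)^2+(m-b_l)^2$. The last display is therefore at most
\[
\tha^2V+\tha(1-\tha)\E_R(f-b_l)^2+(1-\tha)\E_\pi(f-b_l)^2.
\]
Apply~\eqref{eq:A} on $T_l$ to the first term and~\eqref{eq:B} on $T_l$ to the
other two. This gives the upper bound
\[
\tha\,\E_R\bigl[\tha\delta_l\cE(T_l\setminus C_l)+(1-\tha)\delta_l\cE(T_l)+\cQ_l\bigr]
+(1-\tha)\,\E_\pi\bigl[\delta_l\cE(T_l)+\cQ_l\bigr].
\]
The set $T_l\setminus C$ is $T_l\setminus C_l$ when the edge $(1,l)$ is open,
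and is $T_l$ when it is closed. So this bound equals
\[
\E\bigl[\tha_l\delta_l\cE(T_l\setminus C)+(1-\tha_l)\delta_l\cE(T_l)+\cQ_l
\bigm|\cG_l\bigr].
\]
Since $\tha_l\delta_l\le\delta_1$, substitution in~\eqref{eq:es}
proves~\eqref{eq:A}.
\end{proof}

Two more lemmas supply the transportation inequalities. In the first, we split
the kernels in the manner of Nummelin~\cite{numm}, again draw the open parts in
advance, and apply Marton's sequential coupling~\cite{marton96}.

\begin{lem}
\label{lem:doeblin}
A $(\tha_v)$-Doeblin process satisfies~\eqref{eq:transport} with $\kappa=\Lambda$.
\end{lem}

\begin{proof}
Use~\eqref{eq:doeblin} and put $\pi_1=p_1$. Let $U_1,\dots,U_n$ be independent.
With probability $\tha_k$, $U_k$ is a special symbol $*$. Otherwise it is a
Markov tree process on $T_k$ with root law $\pi_k$ and kernels $R_v$. Let $m_k$
be the law of $U_k$ and $m=\bigotimes_km_k$. Define $\Phi(U)_v=(U_k)_v$, where
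$k\preceq v$ is the deepest vertex with $U_k\ne*$. Conditioning on the set
$\{k:U_k=*\}$ shows that $\Phi(U)\sim\mu$. The measure
$\tilde\nu=((d\nu/d\mu)\circ\Phi)\,m$ is mapped to $\nu$ by $\Phi$, and by the
chain rule
\[
H(\nu|\mu)=H(\tilde\nu|m)=\sum_vh_v,\qquad h_v=\E_{\tilde\nu}H(q_v|m_v).
\]
Here $q_v$ is the $\tilde\nu$-conditional law of coordinate $v$ given the earlier
coordinates.

Now let $U$ and $U'$ have the laws $\tilde\nu$ and $m$, in either order. Couple
them one coordinate at a time, using maximal couplings of the conditional laws.
Define events $D_1=\{U_1\ne U_1'\}$ and
\[
D_v=\{U_v\ne U'_v\}\cup\bigl(\{U_v=U'_v=*\}\cap D_{v^-}\bigr).
\]
Off $D_v$ we have $\Phi(U)_v=\Phi(U')_v$. Put $\psi_v=\P\{D_v\mid U\}$. The law
of each $U_k$ given the joint past depends only on $U_1^{k-1}$. Hence the first
$v$ coordinates of $U'$ are independent of $U_{v+1}^n$ given $U_1^v$, and
$\psi_v$ is a function of $U_1^v$. We claim that for $v>1$ and $a\in(0,1]$,
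\begin{equation}
\label{eq:step}
a\,\E\psi_v^2\le\phi_v(a)\,\E\psi_{v^-}^2+2h_v.
\end{equation}
Also $\E\psi_1^2\le2h_1$ by~\eqref{eq:marton}. Summing these inequalities, with
the numbers $a_v$ of Lemma~\ref{lem:ric} for $w=1/\Lambda$, gives
$\sum_v\E\psi_v^2\le2\Lambda H(\nu|\mu)$. By Jensen's inequality
$W_v(\Phi(U),\Phi(U'))\le\|\psi_v\|_2$, so the claim implies the lemma.

To prove~\eqref{eq:step}, condition on $U_1^{v-1}$ and let
$\langle\cdot\rangle$ denote the average over $U_1',\dots,U_{v-1}'$. Drop the
index $v$ from $\tha,\phi,q,m$, and write $\psi=\psi_{v^-}$ and $D=D_{v^-}$. Let
$\rho(u)$ be the probability that $U_v'\ne u$ given the joint past and $U_v=u$.
If $U_v=u\ne*$, then $\psi_v=\langle\rho(u)\rangle$. If $U_v=*$, then $\psi_v$
equals
\[
\psi_*=\psi+J,\qquad J=\langle\mathbf 1_{D^c}\,\rho(*)\rangle.
\]

\emph{Case 1: $U\sim\tilde\nu$.} Now $q$ is fixed and $\rho=(1-m/q)_+$. The
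values $u\ne*$ contribute $\sum_{u\ne*}(q(u)-m(u))_+^2/q(u)$ to the mean of
$\psi_v^2$. This is at most the sum of the terms of~\eqref{eq:ent} with $u\ne*$
and $q(u)>m(u)$. If $q(*)\le\tha$, then $J=0$ and
$aq(*)\psi^2\le\phi(a)\psi^2$, so we are done.

Suppose that $q(*)=\tha+\eps$ with $\eps>0$. The points with $q(u)<m(u)$ have
$m$-mass at most $1-\tha$ and total deficit at least $\eps$. By Cauchy--Schwarz,
the unused terms of~\eqref{eq:ent} sum to at least
\[
\frac{\eps^2}{q(*)}+\frac{\eps^2}{1-\tha}\ge\frac{\eps^2}{q(*)(1-\tha)}.
\]
Since $q(*)\psi_*=\tha\psi+\eps$, inequality~\eqref{eq:cs} with
$x=\psi\sqrt{\tha/q(*)}$ gives
\[
aq(*)\psi_*^2\le\phi(a)\psi^2+\frac{\eps^2}{q(*)(1-\tha)},
\]
as required.

\emph{Case 2: $U\sim m$.} Now $q$ depends on the past of $U'$, and
$\rho=(1-q/m)_+$. By Jensen's inequality, the values $u\ne*$ contribute at most
$\langle\sum_{u\ne*}(m(u)-q(u))_+^2/m(u)\rangle$. This uses the terms
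of~\eqref{eq:ent} with $u\ne*$ and $q(u)<m(u)$. Put
$\eps=(\tha-q(*))_+=\tha\rho(*)$. If $\eps>0$, the points with $q(u)>m(u)$ have
$m$-mass at most $1-\tha$ and total excess at least $\eps$. So the unused terms
sum to at least
\[
\frac{\eps^2}{\tha}+\frac{\eps^2}{1-\tha+\eps/2}
\ge\frac{\eps^2}{\tha(1-\tha+\eps/2)}.
\]
If $J=0$ we finish as before, so assume $J>0$. Multiply the last expression by
$\mathbf 1_{D^c}$ and average. By Cauchy--Schwarz the result is at least
$\tha J^2/(1-\tha+z)$, where $z=\tha J/2-(1-\tha)\psi$. It remains to show that
\begin{equation}
\label{eq:last}
a\tha\psi_*^2-\phi(a)\psi^2\le\frac{\tha J^2}{1-\tha+z}.
\end{equation}
For $z\le0$ this follows from~\eqref{eq:cs} with $x=\psi$. For $z>0$ put
$y=\tha\psi_*-\psi=z+\tha J/2>0$. Since $\phi'\le1/\tha$ on $[0,1]$, the left
side of~\eqref{eq:last} increases with $a$. It is thus at most
$g=\tha\psi_*^2-\psi^2$. We have $g\le\tha(\psi_*^2-\psi^2)\le2\tha J$ and
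$(1-\tha)g=\tha J^2-y^2$. Therefore
\[
(1-\tha+z)g\le\tha J^2-(z+\tha J/2)^2+2z\tha J\le\tha J^2.\qedhere
\]
\end{proof}

The last lemma applies Samson's coupling argument~\cite{samson} to blocks of
variables, a device used by Paulin~\cite{paulin}. What is specific to our
problem is the choice of the blocks.

\begin{lem}
\label{lem:block}
A $(\tha_v)$-contracting process satisfies~\eqref{eq:transport} with
$\kappa=e\Lambda$.
\end{lem}

\begin{proof}
Partition $T$ into connected blocks $B_1,\dots,B_m$, listed so that no vertex
comes in an earlier block than its parent. If $B$ contains some $z\preceq v$,
put $\tha(B,v)=\tha(z,v)$ for the deepest such $z$. Otherwise put
$\tha(B,v)=0$. Let $\nu^i$ draw the first $i$ blocks from $\nu$ and the other
vertices by the kernels $p_v$, so that $\nu^0=\mu$ and $\nu^m=\nu$. The chain
rule over blocks reads $H(\nu|\mu)=\sum_ih_i$.

Let $X,Y$ have the laws $\nu^{i-1},\nu^i$ in either order, coupled as follows.
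They agree on the first $i-1$ blocks. The block $B_i$ is coupled maximally, and
then each later vertex is coupled maximally. Put
$\rho=\P\{X_{B_i}\ne Y_{B_i}\mid X\}$. It depends only on the first $i$ blocks
of $X$, and $\E\rho^2\le2h_i$ by~\eqref{eq:marton}. We have
$\P\{X_v\ne Y_v\mid X\}\le\rho$. A disagreement crosses a later edge $(l^-,l)$
with conditional probability at most $\tha_l$, and no new disagreement arises.
Hence
\[
W_v(X,Y)^2\le\E\bigl[\rho\,\ind{X_v\ne Y_v}\bigr]
\le\tha(B_i,v)\,\E\rho^2\le2h_i\,\tha(B_i,v).
\]
Glue these couplings into a Markov chain. By~\eqref{eq:glue}, we obtain a
coupling of $\mu$ and $\nu$ with $W_v\le\sum_i\sqrt{2h_i\,\tha(B_i,v)}$ in both
orders. (Singleton blocks give~\eqref{eq:G}.)

Let $\ell(v)=-\log\tha(1,v)$ and let $\xi$ be uniform on $[0,1)$. Take as blocks
the connected components of the layers $\{v:\lfloor\ell(v)+\xi\rfloor=j\}$. Fix
$u,v$, and put $z=u\wedge v$ and $j_0=\lfloor\ell(z)+\xi\rfloor$. A block with
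$\tha(B,u)\tha(B,v)>0$ meets the path from $1$ to $z$. There is at most one such
block in each layer $j\le j_0$, and none in the other layers. For the one in
layer $j$ we have $\tha(B,u)\le e^{j+1-\xi-\ell(u)}$, and likewise for $v$. Since
$K_{uv}=e^{\ell(z)-(\ell(u)+\ell(v))/2}$,
\[
\sum_B\sqrt{\tha(B,u)\tha(B,v)}\le K_{uv}\,\frac{e^{j_0+1-\xi-\ell(z)}}{1-e^{-1}}.
\]
The exponent is uniform on $(0,1]$, so the right side has mean $eK_{uv}$.

Average the couplings over $\xi$. Each $W_v$ is convex in the coupling. So for
the averaged coupling and any unit vector $x\ge0$, Cauchy--Schwarz gives
\[
\sum_vx_vW_v\le\E_\xi\sum_i\sqrt{2h_i}\sum_vx_v\sqrt{\tha(B_i,v)}
\le\sqrt{2H(\nu|\mu)}\,\sqrt{e\,x^{\mathsf T}Kx}.
\]
Taking the supremum over $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eta}]
We may take $\tha_v=\tha$ on every edge and use Lemma~\ref{lem:perc}. If $C_i$
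meets $\{j,\dots,n\}$, then one of the at most $L$ edges from $i$ to its
children is open. This settles $q=0$.

Let $q\ge1$, and let $I_h$ be the set of vertices of $T_i$ at distance $h$ from
$i$. If $v\in I_h$, then $i,i+1,\dots,v$ lie in $h+1$ levels, so $v<i+(h+1)L$.
Thus $I_0,\dots,I_{q-1}$ precede $j$, and at most $L-r$ vertices of $I_q$ do
not. We can therefore partition $I_q$ into $I'$ and $I''$ so that $|I'|\le L-r$,
$|I''|\le r$, and all of $I''$ precedes $j$.

If $C_i$ meets $\{j,\dots,n\}$, it contains a vertex of $I'$ or a child of a
vertex of $I''$. For a vertex of $I_q$ with $m$ children, the probability that
$C_i$ contains none of them is $g(m)=1-\tha^q+\tha^q(1-\tha)^m$. By Harris's
inequality~\cite{harris}, decreasing events in percolation are positively
correlated. Hence
\[
\P\{C_i\cap\{j,\dots,n\}=\emptyset\}\ge(1-\tha^q)^{L-r}\prod_{s=1}^rg(n_s),
\]
where $n_1,\dots,n_r$ are the numbers of children of the vertices of $I''$,
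padded with zeros. These children lie in one level, so $\sum_sn_s\le L$. The
function $g$ is decreasing and log-convex, so the product is smallest at
$(m_1,\dots,m_r)$. This proves~\eqref{eq:eta}.

For equality, give the root $L$ children and let $i=2$ be the first of them.
Attach to $i$ exactly $L$ disjoint paths of length $\max(q,1)$. If $q\ge1$,
their endpoints are numbered from $i+qL$ onwards, and we give the first $r$
endpoints $m_1,\dots,m_r$ children. The width is $L$. The paths percolate
independently, so each estimate above is an equality, and the cluster process of
Lemma~\ref{lem:perc} attains the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Put $\sigma_v=\|\alpha_v(X)\|_2$. By increasing $\alpha$ slightly we may assume
$\sigma_v>0$. Inequality~\eqref{eq:B} gives
\[
\Var f(X)\le\sum_k(1-\tha_k)\,\delta_k\sum_{v\in T_k}\sigma_v^2/c_v.
\]
Choose $c_v=\sigma_v\,\tha(1,v)^{-1/2}$. Then
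$\delta_k=\tha(1,k)^{-1/2}(G\sigma)_k$, and the inner sum is
$\tha(1,k)^{1/2}(G\sigma)_k$. By~\eqref{eq:fact} the right side equals
$\sigma^{\mathsf T}K\sigma\le\Lambda|\sigma|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Lemmas~\ref{lem:doeblin} and~\ref{lem:block} give~\eqref{eq:transport}. The rest
is the standard argument of~\cite{marton96,samson}. If $|\alpha|\le1$,
then~\eqref{eq:dual} gives $|\E_\nu f-\E_\mu f|\le\sqrt{2\kappa H(\nu|\mu)}$.
Take $\nu=\mu(\cdot\mid A)$ with $A=\{\pm(f-\E_\mu f)>t\}$. Since
$H(\nu|\mu)=-\log\mu(A)$, we obtain~\eqref{eq:tail}.

For any $A$ with $\mu(A)>0$ and any $\nu$, the triangle inequality through $\mu$
gives
\[
\E_\nu d_c(\cdot,A)^2\le W\bigl(\nu,\mu(\cdot\mid A)\bigr)^2
\le4\kappa\bigl(H(\nu|\mu)-\log\mu(A)\bigr).
\]
Taking $\nu$ proportional to $\exp(d_c(\cdot,A)^2/(4\kappa))\,\mu$
yields~\eqref{eq:tal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
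(a) Given $\sigma\in[0,\infty)^n$, take the cluster process with parameters
$(1,\eps)$ and put
\[
f(x)=\sum_vc_vx_v,\qquad c_v=\sigma_v\,(\eps\,\tha(1,v))^{-1/2}.
\]
On $\{0,1\}^n$ this function has the slope $\alpha_v(x)=c_vx_v$, and
$\|\alpha_v(X)\|_2=\sigma_v$. Since
$\E X_uX_v=\eps\,\tha(1,u\wedge v)\,\tha(u,v)$, we get
$\E f^2=\sigma^{\mathsf T}K\sigma$. Also $(\E f)^2=O(\eps)$. Letting $\eps\to0$
proves the first assertion, and a Perron vector $\sigma$ shows that $\Lambda$ is
optimal in~\eqref{eq:var}.

For $\nu=(1\pm s(f-\E f))\mu$ we have $\E_\nu f-\E_\mu f=\pm s\Var f$ and
$2H(\nu|\mu)=s^2\Var f+o(s^2)$ as $s\to0$. By~\eqref{eq:dual}, either half
of~\eqref{eq:transport} then implies $\Var f\le\kappa\,\E|\alpha|^2$. Hence
$\kappa\ge\Lambda$.

(b) Apply~\eqref{eq:tal}, with $\kappa=\Lambda$, to $A=\{(0,\dots,0)\}$ and the
cluster process with parameters $(k,\eps)$. Here $d_c(x,A)^2=\sum_vx_v$, so
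\[
(1-\eps)\bigl(1-\eps+\eps\,\E e^{|C_k|/(4\Lambda)}\bigr)\le1.
\]
Letting $\eps\to0$ gives $\chi\le4\Lambda$.

Next put $y_v=\log\E e^{|C_v|/\chi}\le\log2$. Then
$y_v=1/\chi+\sum_{l^-=v}g_l(y_l)$, where $g_l(y)=\log(1-\tha_l+\tha_le^y)$. On
$[0,\log2]$ we have $g_l''\ge\tha_l(1-\tha_l)/2$, so
\[
g_l(y)\ge\tha_ly+\tha_l(1-\tha_l)y^2/4\ge5\,\phi_l(y/5).
\]
The last step uses $\phi_l(a)\le\tha_la+\frac54\tha_l(1-\tha_l)a^2$ for
$a\le1/5$. Lemma~\ref{lem:ric} with $a_v=y_v/5$ gives $\Lambda\le5\chi$.

Finally suppose that~\eqref{eq:tail} holds for $f(x)=|x|$ and the cluster
process with parameters $(k,1/2)$. Since $\P\{f=0\}=1/2$, we have
$(\E f)^2\le2\kappa\log4$. Integrating~\eqref{eq:tail} gives
$\E e^{(f-\E f)^2/(4\kappa)}\le3$. Together these yield
$\E e^{f^2/(8\kappa)}\le6$, that is, $\E e^{|C_k|/(8\kappa)}\le11$. As
$11^{1/4}<2$ and $k$ is arbitrary, Jensen's inequality gives $\chi\le32\kappa$.
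Hence $\Lambda\le160\kappa$.

(c) Take $m$ independent copies of the process in (a), with $\sigma$ a unit
Perron vector, and repeat the weights $c_v$ on each copy. Let
$R^2=(1+\eps)m$ and
\[
f(x)=R^{-1}\max\Bigl\{\sum_v\beta_vx_v:0\le\beta_v\le c_v,\ |\beta|\le R\Bigr\}.
\]
This function is convex and $1$-Lipschitz. For binary $x$ we have
$0\le f(x)\le R^{-1}\sum_vc_vx_v=O(\sqrt m)$, and the second inequality is an
equality when $\sum_vc_v^2x_v\le R^2$. This condition fails with probability
exponentially small in $m$. By the central limit theorem, $f(X)-\E f(X)$
converges in law to a centered Gaussian of variance $\Lambda-O(\eps)$.
Inequality~\eqref{eq:tail} forces $\kappa$ to be at least this variance. Let
$\eps\to0$.
\end{proof}

Lemma~\ref{lem:ric} also evaluates $\Lambda$ on trees of exponential growth,
where the width gives no useful information. Suppose that $\tha_v=\tha$ on every
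edge, that every vertex has at most $d$ children, and that $d\tha<1$. The concave
function $a-d\phi(a)$ is maximal at $a=(1-\sqrt{d\tha})/(1-\tha)$. Using this
value at every vertex gives
\begin{equation}
\label{eq:dary}
\Lambda\le\frac{1-\tha}{(1-\sqrt{d\tha})^2}.
\end{equation}
Conversely, suppose that $\Lambda\le1/w$ on complete $d$-ary trees of every
depth. By Lemma~\ref{lem:ric}, the iterates of $a\mapsto w+d\phi(a)$ from $0$
stay in $[0,1]$. They increase to a fixed point, so $w\le\max_a(a-d\phi(a))$.
Thus~\eqref{eq:dary} is the supremum over these trees. If $d\tha\ge1$, the
maximum is $0$ and $\Lambda$ is unbounded.

\section{Discussion}

Theorem~\ref{thm:eta} cannot be improved in terms of the parameters
of~\eqref{eq:old}. For convex concentration, mixing coefficients can be replaced
by the eigenvalue $\Lambda$. Theorems~\ref{thm:conc} and~\ref{thm:sharp}(b) turn
this into a criterion. All contracting processes on a family of weighted trees
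satisfy~\eqref{eq:tail} with a common constant if and only if the percolation
clusters $C_k$ have uniformly exponential tails.

One gap remains. The variance bound is exact for all contracting kernels, but
without Doeblin's condition we have only located the best constant
in~\eqref{eq:transport} between $\Lambda$ and $e\Lambda$. Our proof of
Lemma~\ref{lem:main} averages over $Z$ with its original law, whereas an
exponential version would have to allow that law to be tilted. We do not know
whether the factor $e$ can be removed on every tree.

\end{document}
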